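# A Limit of Blind Dependence Control: Independent Rayleigh Fading Minimizes Single-Hop Backlog in Increasing Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence control seeks to shorten a wireless queue by changing how the channel capacity is coupled across time. We determine how far this can go for a single queue over Rayleigh fading. The channel coefficients are jointly circularly symmetric Gaussian, with arbitrary covariance between slots. Within a slot they form independent matrices with i.i.d. entries, and the capacity is any nondecreasing function of the singular values. This covers single-antenna links, maximal-ratio combining with any spatial correlation, and spatially white MIMO.

We prove that independent fading minimizes the backlog and the per-bit FIFO delay in increasing convex order, at every horizon and for every arrival process independent of the channel. No stationarity, mixing or tail condition is needed. If the capacity function is also concave, no controller that is blind to fading and traffic outperforms constant power over independent fading at the same mean SNR.

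These results follow from a Gaussian inequality: the expected dimension of a sum of subspaces, each growing with the gains of one slot, is largest under independence. The comparison fails for real Gaussian fading and for Rician fading with any positive Rice factor.

## 1 Introduction

Wireless links have long been judged by their average rate. Latency requirements call for more, because a queue responds to the order of good and bad slots as well as to their proportions. Sun and Jiang [1, 2] proposed treating this temporal dependence as a resource. They showed that lowering the capacity process in supermodular order improves the asymptotic decay of delay and backlog, and that such an ordering passes from a controllable parameter to the capacity.

Their theory compares given dependence structures and leaves open how large the resource is. A transmitter can reshape the covariance of its effective channel without observing that channel, by varying beamforming weights [3], switching antennas or hopping in frequency. Can any such design serve a queue better than independent fading does?

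This paper answers the question in increasing convex order. We consider Rayleigh channels whose capacity is a nondecreasing function of the singular values of spatially white matrices (Assumption 1), and arrivals that are independent of the channel (Assumption 2). The comparison theory has two main results.

1. **Independence maximizes expected rank.** Attach to each slot a subspace that grows with the channel gains in that slot. The expected dimension of the sum of these subspaces is largest when the slots are independent (Theorem 1).

   For arbitrary dependent inputs, correlation-gap bounds for monotone submodular functions lose a factor $e/(e-1)$ [4]. Comparisons for sums of real Gaussian order statistics also carry a multiplicative loss [5, 6]. Here there is no loss.

2. **Independence minimizes backlog and delay.** The amount of data that a queue delivers is a limit of scaled ranks (Theorem 2). This orders the cumulative capacity, the backlog and the per-bit delay for every temporal covariance (Theorem 3). Jakes fading, long-range dependence and heavy-tailed traffic are included.

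   Some parts of this comparison were known. For scalar channels, the ordering of negative exponential moments follows from the Gaussian correlation inequality [7, 8]. For Shannon capacity, positive exponential moments follow from [9]. Majorization handles sums of capacities that are linear in the power gain [10]. If the gains are associated, the supermodular comparison is available [11], but Rayleigh gains need not be associated (Theorem 5). To our knowledge, the backlog comparison for general covariance is new even for one antenna and constant arrivals.

Applying the theory to dependence control gives two further results.

3. **Blind control has an exact limit.** For concave capacity functions and a given mean SNR, constant power over independent fading is optimal in the same orders, among all these channels and all controllers that observe neither fading nor traffic (Theorem 4).

4. **The Rayleigh assumption matters.** Correlation can outperform independence once there is a line-of-sight component, or when the coefficients are real. Even in Rayleigh fading, decorrelating a single slot can increase the backlog (Theorem 5).

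The main tool is the Bargmann space of holomorphic functions [12]. A polynomial that vanishes to high order on a hyperplane has little Gaussian mass near it. This effect is familiar from partial Bergman kernels [13] and from Ortega-Moreno's proof [14] of Ball's complex plank theorem [15]. We apply it to modules of vector-valued polynomials, whose dimensions in each degree do not depend on the covariance. Spectrum estimation [16] extends the argument to matrices, and generic matrix rank [17] connects it to queues.

Section 2 sets out the model. Section 3 develops the comparison theory, and Section 4 applies it to control. Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section describes the channel, the queue and the assumptions.

### 2.1 Basic Concepts

A *block* $z$ is a finite list of complex matrices of fixed sizes. We also view it as the vector of its entries, with Euclidean norm $|z|$. Its *spectrum* $\sigma(z)$ lists the squared singular values of the matrices. An $r\times s$ matrix contributes $\min(r,s)$ values, in decreasing order. For a scalar, $\sigma(z)=|z|^2$.

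The channel in slot $t$ is a random block $Z_t$ with $m_t$ entries and spectrum in $\mathbb R_+^{d_t}$. The instantaneous and cumulative capacities are
$$
C(t)=f_t(\sigma(Z_t)),\qquad S(s,t)=\sum_{i=s+1}^{t}C(i),\qquad S(t)=S(0,t).
$$

**Example 1.** Let $W$ be the bandwidth and $\Gamma$ the SNR per transmit antenna.

- For a scalar block, $f_t(x)=W\log_2(1+\Gamma x)$ is the Shannon capacity. Step functions describe fixed-rate transmission and adaptive modulation.
- For a circular Gaussian vector $g_t$ with any spatial covariance, diagonalization gives $|g_t|^2=\sum_j\nu_j|Z_{t,j}|^2$, with $\nu_j>0$ and independent standard $Z_{t,j}$. Maximal-ratio combining therefore corresponds to a list of scalars.
- For one matrix, $f_t(x)=W\sum_i\log_2(1+\Gamma x_i)$ gives the MIMO rate $W\log_2\det(I+\Gamma Z_tZ_t^*)$.

We write $X\le_{cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$, and $X\le_{icx}Y$ if this holds for all nondecreasing convex $\phi$. For nonnegative variables, the latter is equivalent to $\mathbb E(X-b)^+\le\mathbb E(Y-b)^+$ for all $b\ge0$.

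### 2.2 Queueing Behavior

An amount $a(t)\in[0,\infty)$ arrives in slot $t$, and $A(t)=\sum_{i=1}^t a(i)$. The backlog satisfies $B(0)=0$ and $B(t)=[B(t-1)+a(t)-C(t)]^+$. The cumulative output is
$$
O(t)=A(t)-B(t)=\min_{0\le s\le t}\{A(s)+S(s,t)\}. \tag{1}
$$
Under FIFO service, the bit at position $y>0$ of the input has delay
$$
D_y=\inf\{t:O(t)\ge y\}-\inf\{t:A(t)\ge y\}.
$$
The backlog decay rate is
$$
\gamma=\sup\Big\{\theta\ge0:\ \sup_n\mathbb Ee^{\theta B(n)}<\infty\Big\}.
$$
In a stationary system, $B(n)$ increases in distribution to the stationary backlog $B$, and $\gamma=\liminf_{b\to\infty}-b^{-1}\log\mathbb P(B>b)$. Thus $\gamma$ agrees with the backlog measure of [1] in that setting.

### 2.3 Assumption

**Assumption 1.** The blocks $Z_1,Z_2,\dots$ are jointly circularly symmetric complex Gaussian. The entries of each single block are i.i.d. $\mathcal{CN}(0,1)$. Each $f_t:\mathbb R_+^{d_t}\to\mathbb R_+$ is Borel and nondecreasing in every coordinate.

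The covariance between different blocks is unrestricted, and the joint covariance may be singular.

**Assumption 2.** The arrival process is independent of the channel.

The superscript $\perp$ denotes the system with independent blocks, the same functions $f_t$ and the same arrivals.

## 3 Dependence Comparison

This section states the Gaussian inequality, expresses throughput as a rank, and derives the performance ordering.

### 3.1 Rank Inequality

Let $V$ be a finite-dimensional complex vector space. For each $t\le n$ and $x\in\mathbb R_+^{d_t}$, let $L_t(x)$ be a subspace of $V$, with
$$
L_t(x)\subseteq L_t(x')\quad\text{whenever }x\le x'\text{ coordinatewise}.
$$
We call
$$
R(x_1,\dots,x_n)=\dim\big(L_1(x_1)+\dots+L_n(x_n)\big)
$$
a *rank function*. All our performance bounds derive from the next theorem, which is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, every rank function satisfies*
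$$
\mathbb E\,R\big(\sigma(Z_1),\dots,\sigma(Z_n)\big)\le
\mathbb E\,R\big(\sigma(Z_1^\perp),\dots,\sigma(Z_n^\perp)\big).
$$

The idea is easiest to see for scalar blocks. Take $N$ large, and consider the module of $V$-valued polynomials generated by $z_t^kv$ with $v\in L_t(k/N)$. A weighted count of its dimensions converges to the right-hand side. The same count equals the average of a local density computed in the geometry of the correlated channel. As $N\to\infty$, that density is at least $R$.

### 3.2 Throughput as a Rank

Consider $J$ classes of data. Class $j$ has volume $a_j\ge0$ and may be sent only in the slots of a set $I_j\subseteq\{1,\dots,n\}$. These sets can encode release times and deadlines. Let $\Theta(a,c)$ be the largest total volume deliverable with slot capacities $c=(c_1,\dots,c_n)$. The max-flow min-cut theorem gives
$$
\Theta(a,c)=\min_{X\subseteq\{1,\dots,J\}}
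\Big\{\sum_{j\notin X}a_j+\sum_{t\in\bigcup_{j\in X}I_j}c_t\Big\}. \tag{2}
$$
Independence maximizes the mean of this quantity.

**Theorem 2.** *Under Assumption 1, for all deterministic volumes $a_j$ and sets $I_j$,*
$$
\mathbb E\,\Theta\big(a,(C(t))_{t\le n}\big)\le\mathbb E\,\Theta\big(a,(C^\perp(t))_{t\le n}\big).
$$

*Proof.* Suppose first that $a$ and the functions $f_t$ are integer valued. Put $\bar a=\sum_ja_j$, and let $V=\mathbb C^{\bar a}$ have one coordinate for each data unit. For $t\le n$ and $1\le i\le\bar a$, choose $v_{t,i}\in V$ supported exactly on the units allowed in slot $t$. Take all the nonzero entries algebraically independent over $\mathbb Q$.

For integer $c$, form the matrix with columns $v_{t,i}$, $i\le\min(c_t,\bar a)$. A minor is nonzero exactly when its support contains a perfect matching, since distinct terms of the determinant cannot cancel [17]. The rank is therefore the size of a maximum matching between data units and capacity units. By integrality of flows, it equals $\Theta(a,c)$. Apply Theorem 1 with
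$$
L_t(x)=\operatorname{span}\{v_{t,i}:i\le\min(f_t(x),\bar a)\}.
$$

In general, apply the integer case to $\lfloor ka\rfloor$ and $\lfloor kf_t\rfloor$. By (2),
$$
\big|k^{-1}\Theta(\lfloor ka\rfloor,\lfloor kc\rfloor)-\Theta(a,c)\big|\le(J+n)/k .
$$
Let $k\to\infty$. ∎

### 3.3 Backlog and Delay

We can now compare the two queues.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every $n$.*

*(i) For all $y\ge0$ and $\theta>0$,*
$$
\mathbb E(y-S^\perp(n))^+\le\mathbb E(y-S(n))^+,\qquad
\mathbb Ee^{-\theta S^\perp(n)}\le\mathbb Ee^{-\theta S(n)}. \tag{3}
$$
*If the capacities have finite means, then $S^\perp(n)\le_{cx}S(n)$.*

*(ii) $B^\perp(n)\le_{icx}B(n)$.*

*(iii) For every nondecreasing convex $\phi:\mathbb R_+\to\mathbb R_+$, extended to $\infty$ by its limit,*
$$
\mathbb E\int_0^{A(n)}\phi(D_y^\perp)\,dy\le\mathbb E\int_0^{A(n)}\phi(D_y)\,dy .
$$

*(iv) $\gamma\le\gamma^\perp$.*

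*Proof.* One class of volume $y$, allowed in every slot, has throughput $\min(y,S(n))$. Theorem 2 gives the first inequality in (3). The second follows from
$$
e^{-\theta s}=\theta^2\int_0^\infty(y-s)^+e^{-\theta y}\,dy .
$$
Since the means are equal, the first inequality also gives the convex order when they are finite.

For the other claims, condition on the arrivals. Fix $t$ and $0\le y\le A(t)$. Take $n=t$ in Theorem 2, with
$$
I_j=\{j,\dots,t\},\qquad a_j=\min(A(j),y)-\min(A(j-1),y),\qquad 1\le j\le t.
$$
By (1) and (2), the throughput is
$$
\min_{0\le s\le t}\{\min(A(s),y)+S(s,t)\}=\min(O(t),y).
$$
Hence
$$
\mathbb E(y-O^\perp(t))^+\le\mathbb E(y-O(t))^+\qquad\text{for all }y\le A(t), \tag{4}
$$
where negative $y$ is trivial. Taking $y=A(t)-b$ and averaging over the arrivals proves (ii). Applying (ii) to exponential functions proves (iv).

For an integer $d\ge0$, the quantity $(D_y-d)^+$ counts the times $t\ge d$ at which $O(t)<y\le A(t-d)$. Therefore
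$$
\int_0^{A(n)}(D_y-d)^+dy=\sum_{t\ge d}\big(A(\min(n,t-d))-O(t)\big)^+ .
$$
Inequality (4) applies to each term. On the nonnegative integers, $\phi(k)=\phi(0)+\sum_{d\ge0}w_d(k-d)^+$ with $w_d\ge0$. This proves (iii). ∎

**Remark 1.** Several slots may share one block. In the proof of Theorem 2, attach to that block the sum of their subspaces. Independent block fading is thus optimal among block-fading channels with the same block boundaries.

**Remark 2.** The order in (ii) cannot be strengthened to the usual stochastic order. Send two data units over two unit-rate on–off slots, each on with probability $p\in(0,1)$. Both units are delivered with probability $p$ under identical fading and $p^2$ under independence.

## 4 Application

This section derives the limit of blind dependence control and tests the assumptions behind it.

### 4.1 Control Specification

Fix a block shape. A *blind control* is a random element $U$, representing the whole control sequence, with three properties.

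- Given $U$, the normalized effective channel $(Z_t)$ is Gaussian as in Assumption 1. Its covariance between slots may depend arbitrarily on $U$.
- The SNR $\Gamma_t\ge0$ is a function of $U$, and $\mathbb E\Gamma_t\le\Gamma$ for every $t$.
- The arrivals are independent of $(U,(Z_t))$.

**Example 2.** Let $g_t$ be a vector of jointly circular Gaussian coefficients, indexed by antennas or frequencies, with any covariance in space and time. Let $U=(w_t)$ be a sequence of weight vectors independent of $(g_t)$. Given $U$, the effective channel is $w_t^*g_t=\sqrt{\Gamma_t}\,Z_t$, where $\Gamma_t$ is its conditional variance. If $\Gamma_t=0$, take an auxiliary independent $Z_t$. This includes random beamforming, antenna switching, hopping and the Markov power control of [1].

We consider two capacity models.

**(a)** $C(t)=f(\Gamma_t\sigma(Z_t))$, where $f$ is nonnegative, nondecreasing and concave.

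**(b)** $Z_t$ is one $r\times s$ matrix, and
$$
C(t)=W\log_2\det(I+Z_tQ_tZ_t^*).
$$
The transmit covariance $Q_t$ is a function of $U$ with trace $s\Gamma_t$. Given $U$, the law of the process $(Z_t)$ is invariant under right multiplication by a common unitary matrix. This holds, for instance, when the transmit antennas have independent and identically distributed fading processes. In this model we put $f(x)=W\sum_i\log_2(1+x_i)$.

### 4.2 Performance Limit

The reference system, marked $\circ$, has independent fading and constant SNR:
$$
C^\circ(t)=f(\Gamma\sigma(Z_t^\perp)).
$$
It is itself admissible, so the next theorem identifies the exact optimum over all covariances and blind controls.

**Theorem 4.** *For every blind control in model (a) or (b), inequalities (3) and parts (ii)–(iv) of Theorem 3 hold with $\circ$ in place of $\perp$.*

*Proof.* Condition on the arrivals. Let $\Psi$ be either $(y-S(n))^+$, or $(y-O(n))^+$ with $y\le A(n)$, viewed as a function of the capacity vector. It is convex and nonincreasing, by (1) in the second case. By the proof of Theorem 3, it suffices to show $\mathbb E\Psi(C)\ge\mathbb E\Psi(C^\circ)$.

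In model (a), apply (3) or (4) conditionally on $U$. With $Z^\perp$ independent of $U$, this gives
$$
\mathbb E\Psi(C)\ge\mathbb E\,\Psi\big((f(\Gamma_t\sigma(Z_t^\perp)))_{t\le n}\big).
$$
For fixed $Z^\perp$, the integrand is convex and nonincreasing in $(\Gamma_1,\dots,\Gamma_n)$. Jensen's inequality and $\mathbb E\Gamma_t\le\Gamma$ finish this case.

In model (b), we average over rotations as in [18]. Let $H$ be an independent Haar unitary matrix. Replacing every $Z_t$ by $Z_tH$ leaves the law of $C$ unchanged. Since $\mathbb E_H[HQ_tH^*]=\Gamma_tI$, concavity of $\log\det$ gives
$$
\mathbb E_H\,W\log_2\det(I+Z_tHQ_tH^*Z_t^*)\le f(\Gamma_t\sigma(Z_t)).
$$
Jensen's inequality and monotonicity of $\Psi$ now reduce the claim to model (a). ∎

The limit has explicit forms. The first bounds the effective capacity [19] at every horizon.

**Corollary 1.** *Under the conditions of Theorem 4, for all $n$ and $\theta>0$,*
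$$
-\frac1{n\theta}\log\mathbb Ee^{-\theta S(n)}\le-\frac1\theta\log\mathbb Ee^{-\theta C^\circ(1)}.
$$
*If the arrivals are also i.i.d. with finite mean, then*
$$
\mathbb EB(n)\ge\sum_{k=1}^n\frac1k\,\mathbb E\big(A(k)-S^\circ(k)\big)^+ .
$$
*The reference system attains both bounds.*

*Proof.* The variables $C^\circ(t)$ are i.i.d., which gives the first bound. With i.i.d. arrivals, $B^\circ(n)$ is distributed as the maximum of the random walk $A(k)-S^\circ(k)$ over $0\le k\le n$. The displayed sum is the mean of that maximum [20]. ∎

**Remark 3.** Theorem 4 is consistent with the gains reported in [1]. When the power must fluctuate with a prescribed marginal, its temporal dependence matters. Such gains recover part of what is lost to power fluctuation and fading correlation, and they cannot pass the reference system.

### 4.3 Boundary of the Comparison

The first two parts of the next theorem show that the zero mean and the complex structure cannot be dropped. The third shows that Theorem 3 does not come from a general rule that removing dependence helps. The proof is in Appendix B.

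**Theorem 5.**

*(i) Rician fading. Let $C(t)=W\log_2(1+\Gamma|\mu+Z_t|^2)$. For all $\mu,\Gamma,\theta>0$, there are a standard circular Gaussian scalar process $(Z_t)$, with covariance of period two, and $\beta<1$ such that*
$$
\mathbb Ee^{-\theta S(2n)}=\beta^n\,\mathbb Ee^{-\theta S^\perp(2n)}\quad\text{for all }n.
$$

*(ii) Real fading. There are jointly Gaussian real standard variables $Z_1,Z_2,Z_3$, capacities nondecreasing in $|Z_t|$, and deterministic arrivals with $\mathbb EB(3)<\mathbb EB^\perp(3)$.*

*(iii) Partial decorrelation. There is a scalar system satisfying Assumptions 1 and 2 in which replacing $Z_1$ by an independent copy strictly increases $\mathbb EB(3)$. Its gains are not associated.*

## 5 Concluding Remarks

For the Rayleigh channels of Assumption 1, independence is the best temporal dependence structure for a single queue in increasing convex order. The conclusion holds at every horizon and for all traffic independent of the channel. When the capacity function is concave, it also gives the exact limit of blind dependence control at a given mean SNR.

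Two questions remain open here. We prove the inequality for submodular functions that are dimensions of sums of subspaces, and we do not know whether it holds for all submodular functions, which would give the full supermodular order. We also do not cover multi-stream MIMO with general spatial correlation within a slot.

## A Proof of Theorem 1

### A.1 Counting Polynomials

Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^m$. Give the holomorphic polynomials $\mathcal P$ the inner product $\langle p,q\rangle=\mathbb E\,p(\xi)\overline{q(\xi)}$. The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal. The completion of $\mathcal P$ contains the unit vectors
$$
e_w(\zeta)=\exp\Big(\sum_i\zeta_i\bar w_i-\tfrac12|w|^2\Big),\qquad w\in\mathbb C^m,
$$
which satisfy $\langle p,e_w\rangle=p(w)e^{-|w|^2/2}$.

Fix an inner product on $V$. Let $M=\bigoplus_kM_k$ be a graded subspace of $\mathcal P\otimes V$, with $M_k$ homogeneous of degree $k$. Write $\Pi_M$ for the orthogonal projection onto its closure. For an orthonormal basis $(v_i)$ of $V$ and a homogeneous orthonormal basis $(p_j)$ of $M$, define
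$$
\rho_M(w)=\sum_i\|\Pi_M(e_w\otimes v_i)\|^2=e^{-|w|^2}\sum_j|p_j(w)|^2 . \tag{5}
$$
The two expressions agree by Parseval's identity, so neither depends on the chosen basis. Also $0\le\rho_M\le\dim V$.

**Lemma 1.** *For $N>0$,*
$$
\mathbb E\,\rho_M(\sqrt N\,\xi)=\sum_{k\ge0}\frac{N^k}{(N+1)^{k+m}}\dim M_k .
$$

*Proof.* If $p$ is homogeneous of degree $k$ and has norm one, rescaling gives
$$
\mathbb E\,e^{-N|\xi|^2}|p(\sqrt N\xi)|^2
=\frac{N^k}{\pi^m}\int_{\mathbb C^m}|p(z)|^2e^{-(N+1)|z|^2}dz
=\frac{N^k}{(N+1)^{k+m}} .
$$
Sum over the basis $(p_j)$. ∎

### A.2 Labels for One Block

We use two published facts. For a partition $\lambda$ with at most $r$ parts, let $\mathbb S_\lambda$ be the corresponding irreducible polynomial representation of $U(r)$.

- **Pieri's rule** [21]. The representation $\mathbb C^r\otimes\mathbb S_\lambda$ is the direct sum of those $\mathbb S_\nu$ for which $\nu$ has at most $r$ parts and is obtained by adding one box to $\lambda$.
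- **The Keyl–Werner theorem** [16, 22]. Let $Y_\lambda$ project $(\mathbb C^r)^{\otimes k}$ onto its isotypic component of type $\lambda$, and let $\varrho$ be positive definite with trace one. If $\lambda$ is drawn with probability $\operatorname{tr}(Y_\lambda\varrho^{\otimes k})$, then $\lambda/k$ converges in probability to the ordered spectrum of $\varrho$ as $k\to\infty$.

**Lemma 2.** *Fix a block shape with spectrum in $\mathbb R_+^d$. The polynomials on the block are an orthogonal direct sum of finite-dimensional homogeneous subspaces $\mathcal P_\lambda$, indexed by labels $\lambda\in\mathbb Z_+^d$, with the following properties.*

*(a) Multiplication by any entry of the block maps $\mathcal P_\lambda$ into $\bigoplus_{\nu\ge\lambda}\mathcal P_\nu$, where the order is coordinatewise.*

*(b) Suppose all matrices of $z$ have full rank. Let $\ell_N(z)$ take the value $\lambda$ with probability $\|\Pi_{\mathcal P_\lambda}e_{\sqrt Nz}\|^2$. Then $\ell_N(z)/N\to\sigma(z)$ in probability as $N\to\infty$.*

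*Proof.* For a scalar, take $\mathcal P_\lambda=\mathbb C\zeta^\lambda$. Then (a) is clear. The label is Poisson with mean $N|z|^2$, which gives (b).

Now consider one $r\times s$ matrix, transposed if necessary so that $r\le s$. Identify the linear forms with $\mathbb C^r\otimes\mathbb C^s$. The map $\psi^k/\sqrt{k!}\mapsto\psi^{\otimes k}$ extends to an isometry from the homogeneous polynomials of degree $k$ onto
$$
\operatorname{Sym}^k(\mathbb C^r\otimes\mathbb C^s)\subseteq(\mathbb C^r)^{\otimes k}\otimes(\mathbb C^s)^{\otimes k}.
$$
For a partition $\lambda$ of $k$, let $\mathcal P_\lambda$ be the $U(r)$-isotypic component of type $\lambda$, as in [23]. These components are orthogonal, and the projection onto $\mathcal P_\lambda$ is the restriction of $Y_\lambda\otimes I$. Multiplication of polynomials is $U(r)$-equivariant, so Pieri's rule gives (a).

Under this isometry, the degree-$k$ part of $e_{\sqrt Nz}$ is
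$$
e^{-N|z|^2/2}\frac{(N|z|^2)^{k/2}}{\sqrt{k!}}\;\psi^{\otimes k},\qquad\psi=\bar z/|z| .
$$
The size $k$ of the label is therefore Poisson with mean $N|z|^2$. Given $k$, the label equals $\lambda$ with probability
$$
\|(Y_\lambda\otimes I)\psi^{\otimes k}\|^2=\operatorname{tr}\big(Y_\lambda(\psi\psi^*)^{\otimes k}\big),
$$
where $\psi$ is viewed as an $r\times s$ matrix on the right. The eigenvalues of $\psi\psi^*$ are $\sigma(z)/|z|^2$. Since $k/N\to|z|^2$ in probability, the Keyl–Werner theorem gives (b).

For a list of matrices, take tensor products of the subspaces and concatenate the labels. Since $e_{\sqrt Nz}$ factors over the list, both properties persist. ∎

We write $\mathcal P_{t,\lambda}$ for these subspaces in block $t$.

### A.3 Reduction to Nonsingular Covariance

Call a value $z$ of block $t$ *regular* if its matrices have full rank and $L_t$ is constant near $\sigma(z)$. The regular values form an open set, and we claim that it has full measure.

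Fix $z$ of full rank, so that every coordinate of $x=\sigma(z)$ is positive. The nested family $L_t(ux)$, $u>0$, is locally constant except at finitely many $u$. At any other $u$, we have $L_t((u-\epsilon)x)=L_t((u+\epsilon)x)$ for some $\epsilon>0$. By monotonicity, $L_t$ is constant on the box between these two points, which is a neighborhood of $ux$. Almost every ray thus contains only finitely many irregular values, and polar coordinates prove the claim.

Each $Z_t$ is standard, so it is almost surely regular. In particular, the expectations in Theorem 1 are well defined. Let $Z^\perp$ be independent of $Z=(Z_1,\dots,Z_n)$, and put
$$
Z^\epsilon=\sqrt{1-\epsilon}\,Z+\sqrt\epsilon\,Z^\perp .
$$
This vector has standard blocks and nonsingular covariance. By regularity, its rank converges almost surely to that of $Z$ as $\epsilon\to0$. Since $R$ is bounded, it suffices to prove the theorem for nonsingular covariance.

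We may therefore write $Z=T\xi$, where $\xi$ is standard in $\mathbb C^m$, $m=\sum_tm_t$, and $T$ is invertible. Let $T_t$ consist of the rows of $T$ belonging to block $t$. Then
$$
Z_t=T_t\xi,\qquad T_tT_t^*=I . \tag{6}
$$
The independent system corresponds to $T=I$.

### A.4 The Comparison

For a positive integer $N$, define the graded subspace
$$
M^{T,N}=\operatorname{span}\big\{q(\zeta)\,p(T_t\zeta)\,v:\ t\le n,\ \lambda\text{ a label},\ q\in\mathcal P,\ p\in\mathcal P_{t,\lambda},\ v\in L_t(\lambda/N)\big\}.
$$
Write $\rho_{T,N}$ for its density (5).

**Step 1: the average density does not depend on $T$.** The substitution $F\mapsto F\circ T$ is invertible, preserves degree, and maps $M^{I,N}$ onto $M^{T,N}$. By Lemma 1,
$$
\mathbb E\,\rho_{T,N}(\sqrt N\xi)=\mathbb E\,\rho_{I,N}(\sqrt N\xi). \tag{7}
$$

**Step 2: the independent density converges to the rank.** We claim that
$$
M^{I,N}=\bigoplus_{\lambda_1,\dots,\lambda_n}
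\mathcal P_{1,\lambda_1}\otimes\dots\otimes\mathcal P_{n,\lambda_n}\otimes\sum_{t=1}^nL_t(\lambda_t/N). \tag{8}
$$
Each summand on the right is spanned by elements of $M^{I,N}$. Conversely, the right side contains $p(\zeta_t)v$ for all $p\in\mathcal P_{t,\lambda}$ and $v\in L_t(\lambda/N)$. It is closed under multiplication by every coordinate, by Lemma 2(a) and monotonicity of the $L_t$. This proves (8).

The sum in (8) is orthogonal, and $e_{\sqrt Nz}$ factors over the blocks $z_1,\dots,z_n$. Hence
$$
\rho_{I,N}(\sqrt Nz)=\mathbb E\,R\big(\ell_N(z_1)/N,\dots,\ell_N(z_n)/N\big),
$$
where the expectation is over independent labels. If every $z_t$ is regular, Lemma 2(b) shows that this converges to $R(\sigma(z_1),\dots,\sigma(z_n))$. Bounded convergence gives
$$
\lim_{N\to\infty}\mathbb E\,\rho_{I,N}(\sqrt N\xi)=\mathbb E\,R\big(\sigma(Z_1^\perp),\dots,\sigma(Z_n^\perp)\big). \tag{9}
$$

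**Step 3: the correlated density is asymptotically at least the rank.** Fix $z\in\mathbb C^m$ such that every $T_tz$ is regular. By (6), this holds for almost every $z$. Put $x_t=\sigma(T_tz)$ and $w=\sqrt Nz$.

Fix $t$ and $v\in L_t(x_t)$. By (6), the rows of $T_t$ can be completed to a unitary matrix by further rows $T_t'$. Then
$$
e_w(\zeta)=e_{T_tw}(T_t\zeta)\;e_{T_t'w}(T_t'\zeta),
$$
and the two factors depend on independent Gaussian coordinates. Let $G_N=\{\lambda:v\in L_t(\lambda/N)\}$, and set
$$
F_N(\zeta)=\Big(\sum_{\lambda\in G_N}\Pi_{\mathcal P_{t,\lambda}}e_{T_tw}\Big)(T_t\zeta)\;e_{T_t'w}(T_t'\zeta)\;v .
$$
Truncating the sum and the Taylor series of the second factor shows that $F_N$ lies in the closure of $M^{T,N}$. Moreover,
$$
\|e_w\otimes v-F_N\|^2=|v|^2\;\mathbb P\big(\ell_N(T_tz)\notin G_N\big).
$$
This tends to zero by Lemma 2(b), because $L_t$ is constant near $x_t$.

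The distance from $e_w\otimes v$ to $M^{T,N}$ therefore tends to zero for every $v\in L_t(x_t)$. By the triangle inequality, the same holds for every $v\in L_1(x_1)+\dots+L_n(x_n)$. In (5), choose an orthonormal basis of $V$ that begins with a basis of this sum. Each of those initial vectors contributes a term tending to one, so
$$
\liminf_{N\to\infty}\rho_{T,N}(\sqrt Nz)\ge R(x_1,\dots,x_n). \tag{10}
$$

**Conclusion.** Apply Fatou's lemma to (10), and then use (7) and (9):
$$
\mathbb E\,R\big(\sigma(Z_1),\dots,\sigma(Z_n)\big)
\le\liminf_{N\to\infty}\mathbb E\,\rho_{T,N}(\sqrt N\xi)
=\mathbb E\,R\big(\sigma(Z_1^\perp),\dots,\sigma(Z_n^\perp)\big).\qquad∎
$$

## B Proof of Theorem 5

**(i)** Let the pairs $(Z_{2k-1},Z_{2k})$ be i.i.d., with real correlation $\eta$ within each pair. Put
$$
g(z)=(1+\Gamma|\mu+z|^2)^{-\theta W/\ln2}.
$$
Relative to the independent law, a pair has density
$$
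\frac1{1-\eta^2}\exp\left(\frac{2\eta\operatorname{Re}(z_1\bar z_2)-\eta^2(|z_1|^2+|z_2|^2)}{1-\eta^2}\right).
$$
Since $g$ is bounded, we may differentiate under the integral:
$$
\frac d{d\eta}\,\mathbb E\,g(Z_1)g(Z_2)\Big|_{\eta=0}=2\,\big|\mathbb E[Z_1g(Z_1)]\big|^2 .
$$
If $\operatorname{Re}z>0$, then $g(z)<g(-\bar z)$. Hence $\operatorname{Re}\mathbb E[Z_1g(Z_1)]<0$, and the derivative is positive. For small negative $\eta$,
$$
\beta=\frac{\mathbb E\,g(Z_1)g(Z_2)}{(\mathbb E\,g(Z_1))^2}<1 .
$$
Independence of the pairs gives the claim.

For the other two parts, let $a(1)=2$ and $a(2)=a(3)=0$. Let $C(t)$ be the indicator of a threshold event $E_t=\{|Z_t|>\tau_t\}$. Then $B(3)=(2-S(3))^+$, so
$$
\mathbb EB(3)=2-\sum_{t=1}^3\mathbb P(E_t)+\mathbb P(E_1\cap E_2\cap E_3). \tag{11}
$$

**(ii)** We use the covariance of van Handel's example, reported in [24]. Let all pairwise correlations be $-1/2$, so that $Z_1+Z_2+Z_3=0$. Take $\tau_t=\epsilon$, and put $p=\mathbb P(|Z_1|\le\epsilon)$.

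The density of a pair at the origin is $2/\sqrt3$ times the independent density. As $\epsilon\to0$, two given slots are therefore both off with probability $(2/\sqrt3+o(1))p^2$. The region $|x|,|y|,|x+y|\le\epsilon$ occupies three quarters of the square $[-\epsilon,\epsilon]^2$, so all three slots are off with probability $(\sqrt3/2+o(1))p^2$. Inclusion–exclusion gives
$$
\mathbb P(E_1\cap E_2\cap E_3)=1-3p+\Big(\frac{3\sqrt3}2+o(1)\Big)p^2 .
$$
Since $3\sqrt3/2<3$, this is less than $(1-p)^3$ for small $\epsilon$. Apply (11).

**(iii)** Let $Z_1\sim\mathcal{CN}(0,1)$ and $X\sim\mathcal{CN}(0,3/4)$ be independent, and set
$$
Z_2=X+Z_1/2,\qquad Z_3=X-Z_1/2 .
$$
Take $\tau_2=\tau_3=\tau$. The event $F=E_2\cap E_3$ is
$$
|X|^2+|Z_1|^2/4-|\operatorname{Re}(\bar XZ_1)|>\tau^2 .
$$
The function $z\mapsto\mathbb P(F\mid Z_1=z)$ is continuous and equals $e^{-4\tau^2/3}$ at zero.

Condition on $Z_1$ and the phase of $X$. Dropping the last term in the description of $F$ gives
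$$
e^{4\tau^2/3}\,\mathbb P(F\mid Z_1,X/|X|)\le e^{|Z_1|^2/3},
$$
and the right side is integrable. Put $u=|\operatorname{Re}(\bar XZ_1)|/|X|$, which is positive almost surely. For $\tau>|Z_1|/2$, the left side equals $\exp(|Z_1|^2/3-4ux_\tau/3)$, where $x_\tau$ is the positive root of
$$
x^2-ux+|Z_1|^2/4=\tau^2 .
$$
It therefore tends to zero as $\tau\to\infty$. By dominated convergence, we can fix $\tau$ with $\mathbb P(F)<e^{-4\tau^2/3}$.

For small $\tau_1>0$, continuity now gives $\mathbb P(F\mid E_1^c)>\mathbb P(F)$, that is,
$$
\mathbb P(E_1\cap F)<\mathbb P(E_1)\,\mathbb P(F).
$$
Both $E_1$ and $F$ are increasing events in the gains, so the gains are not associated. By (11), replacing $Z_1$ by an independent copy strictly increases $\mathbb EB(3)$. ∎
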